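# Limits of descent on Tucker tensor varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the variety of $d$-th order tensors of bounded Tucker rank, the retraction-free step of Gao, Peng and Yuan keeps one of $d+1$ components of the projected gradient. It therefore guarantees a fraction $1/(d+1)$ of the decrease of an unconstrained gradient step. We prove that, for every $d\ge3$, no larger fraction holds uniformly in the rank. This is true for any direction and retraction, and even for a step that jumps to a global minimizer. For every tree format without redundant cores, the optimal rank-uniform fraction is one over the number of cores.

We then count the queries needed to find an $\varepsilon$-stationary point in the initial sublevel set, for an $L$-Lipschitz gradient and initial gap $\Delta$, when $L\Delta/\varepsilon^2$ and the mode sizes are large. For deterministic retraction-free methods that step from points of this set, the complexity is $\Theta(dL\Delta/\varepsilon^2)$ for every $d\ge4$ and every rank $(r,\dots,r)$. Deterministic methods that see only function values and Riemannian gradients need $\Omega(\sqrt d\,L\Delta/\varepsilon^2)$ queries on rank-one tensors of order $d\ge5$.

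## 1 Introduction

Low-rank formats make it possible to optimize over tensors that are too large to store. The price is a feasible set that is nonconvex and singular, with unbounded curvature. We consider the problem
$$\min f(\mathcal X)\quad\text{s.t.}\quad \mathcal X\in\mathcal M_{\le\mathbf r}:=\{\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}:\operatorname{rank}X_{(k)}\le r_k\text{ for all }k\},$$
where $X_{(k)}$ is the mode-$k$ unfolding, together with its analogues for other formats. The function $f$ is *$L$-smooth*, meaning that $\nabla f$ is $L$-Lipschitz in the Frobenius norm $\|\cdot\|$.

On a variety $\mathcal M$ with Bouligand tangent cones $\mathrm T_{\mathcal X}\mathcal M$, stationarity is measured by
$$\chi_f(\mathcal X):=\|\mathrm P_{\mathrm T_{\mathcal X}\mathcal M}(-\nabla f(\mathcal X))\|=\max\{\langle-\nabla f(\mathcal X),\mathcal V\rangle:\mathcal V\in \mathrm T_{\mathcal X}\mathcal M,\ \|\mathcal V\|\le1\}.$$
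Complexity bounds for line-search methods rest on an inequality of the form
$$f(\mathcal X)-f(\mathcal X^+)\ge\frac{\chi_f(\mathcal X)^2}{2\kappa L},\tag{1.1}$$
where $\mathcal X^+$ is the next iterate. Without constraints, a gradient step gives $\kappa=1$. We ask which $\kappa$ is possible on a tensor variety.

**Related work and motivation.** For matrices, Schneider and Uschmajew [SU15] introduced a method that moves along straight lines inside the variety. Its directions satisfy an angle condition with constant $1/\sqrt2$. This gives (1.1) with $\kappa=2$; see also Olikier, Uschmajew and Vandereycken [OUV23].

Gao, Peng and Yuan [GPY23] parametrized the tangent cone of $\mathcal M_{\le\mathbf r}$ and proposed two line-search methods. GRAP follows an approximate projection of the antigradient and retracts. rfGRAP splits a tangent vector into $d+1$ orthogonal components and follows only one, which needs no retraction. Its angle constant is $1/\sqrt{d+1}$ when the projection is exact [GPY23, §5.2], which gives $\kappa=d+1$. The same authors later supplied computable directions with an angle condition, and methods whose accumulation points are stationary [GPY25]. Tangent cones are also known for tensor trains [Kut18] and hierarchical Tucker tensors [YGY25].

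The factor $d+1$ comes from discarding $d$ components, so one might expect a better direction or a good retraction to remove it. We know of no earlier lower bound that rules this out. The matrix case even suggests that the factor is too large, since for $d=2$ it equals $3$ while $2$ is achievable.

**Contributions.** Define the *descent constant* $\kappa(\mathcal M)$ as the smallest $\kappa$ such that
$$\chi_f(\mathcal X)^2\le2\kappa L\,\big(f(\mathcal X)-\inf_{\mathcal M}f\big)\tag{1.2}$$
for all $L>0$, all $L$-smooth $f$ and all $\mathcal X\in\mathcal M$. No rule for choosing $\mathcal X^+\in\mathcal M$ can guarantee (1.1) with a smaller constant.

We prove that, for $d\ge3$, the supremum of $\kappa(\mathcal M_{\le\mathbf r})$ over sizes and ranks is exactly $d+1$ (Theorem 1). Thus the one-step guarantee of rfGRAP with exact projection is the best rank-uniform guarantee of any feasible step. For a tree format the supremum is the number of cores (Theorem 2). This is $d$ for tensor trains and $2d-2$ for the binary hierarchical Tucker format.

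A bound on one step does not by itself bound a whole run. We therefore also prove query lower bounds for deterministic methods in large mode sizes, in the model of section 5.1. The table lists the coefficient of $L\Delta/\varepsilon^2$.

| Methods | Upper bound | Lower bound |
|---|---|---|
| Retraction-free, full gradients; rank $(r,\dots,r)$, $d\ge4$ | $2(d+1)$ | $\Omega(d)$, Theorem 3 |
| Any steps, Riemannian gradients; rank one, $d\ge5$ | $O(d)$ | $\Omega(\sqrt d)$, Theorem 4 |

**Organization.** Section 2 introduces the formats and proves the upper bound on $\kappa$. Sections 3 and 4 give the matching examples for Tucker and tree formats. Section 5 treats query complexity, and section 6 concludes.

## 2 Tensor varieties and the descent constant

We write $\|\cdot\|_2$ for the spectral norm and $\mathrm{St}(r,n)$ for the set of $n\times r$ matrices with orthonormal columns. We use three standard facts; see [Ver12].

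- **(F1)** If $\varphi$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(\varphi>\mathbb E\varphi+t)\le e^{-t^2/(2\Lambda^2)}$.
- **(F2)** For $N\ge p$, the singular values of an $N\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
- **(F3)** For $0<\eta\le1$, every subset of the unit ball of a $D$-dimensional real normed space contains an $\eta$-net with at most $(3/\eta)^D$ points.

### 2.1 Tucker and tree formats

A *tree format* is a tree with $m\ge2$ nodes, in which the $d$ modes are attached to distinct nodes. Every node without a mode must have degree at least three, which excludes redundant cores.

Fix a root. For a non-root node $v$, let $X_{(v)}$ be the unfolding whose rows are indexed by the modes at $v$ and its descendants. Given positive ranks $r_v$, the associated variety is the closed cone
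$$\mathcal M=\{\mathcal X:\operatorname{rank}X_{(v)}\le r_v\text{ for every non-root }v\}.$$
Its elements are the contractions of $m$ cores, one at each node.

The Tucker format with $d\ge3$ is a star with $m=d+1$, where the factor matrices count as cores. The tensor train format is a path with $m=d$. The binary hierarchical Tucker format has $m=2d-2$ after its root matrix is absorbed into a neighbor. Matrices have $m=2$.

### 2.2 Retraction-free decomposition of the tangent cone

For Tucker varieties, the following lemma is due to [GPY23, §3.2]. We give a proof for all trees, including singular points.

**Lemma 1.** *Every $\mathcal V\in\mathrm T_{\mathcal X}\mathcal M$ is a sum of $m$ pairwise orthogonal tensors $\mathcal V_j$ such that $\mathcal X+s\mathcal V_j\in\mathcal M$ for all $s\in\mathbb R$.*

*Proof.* Write $\mathcal V=\lim(\mathcal X^i-\mathcal X)/t_i$ with $\mathcal X^i\to\mathcal X$ in $\mathcal M$. Let $P^i_v$ act on tensors by multiplying the $v$-unfolding on the left by the orthogonal projector onto $\operatorname{span}X^i_{(v)}$. For fixed $i$, any two of these projectors act on disjoint modes or have nested ranges, so they commute.

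Along a subsequence they converge to commuting orthogonal projectors $P_v$. We have $P_v\mathcal X=\mathcal X$, and every tensor fixed by $P_v$ satisfies the rank bound at $v$.

Let $\mathcal R_v$ be the linear space of tensors $\mathcal Y$ with $Y_{(v)}=MX_{(v)}$ for some square matrix $M$. Since
$$(I-P_v^i)(\mathcal X^i-\mathcal X)=-(I-P^i_v)\mathcal X\in\mathcal R_v,$$
we obtain $(I-P_v)\mathcal V\in\mathcal R_v$. List the non-root nodes as $v_1,\dots,v_{m-1}$, with descendants before ancestors, and set
$$\mathcal V_j=P_{v_1}\cdots P_{v_{j-1}}(I-P_{v_j})\mathcal V\quad(j<m),\qquad\mathcal V_m=P_{v_1}\cdots P_{v_{m-1}}\mathcal V.$$
These tensors are pairwise orthogonal and sum to $\mathcal V$. The tensor $\mathcal X+s\mathcal V_m$ is fixed by every $P_v$, so it lies in $\mathcal M$.

Now let $j<m$. For each $u$ listed before $v_j$, the projector $P_u$ preserves $\mathcal R_{v_j}$. Indeed, if $u$ is a descendant of $v_j$, then $P_u$ acts on the row modes of $v_j$. Otherwise it acts on the column modes and fixes $\mathcal R_{v_j}$ pointwise.

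Hence $\mathcal X+s\mathcal V_j$ lies in $\mathcal R_{v_j}$. It is also fixed by $P_u$ for every proper descendant $u$ of $v_j$, which gives the rank bounds at those nodes. For any other $u$, the row modes of $v_j$ all lie on one side of the $u$-unfolding. Membership in $\mathcal R_{v_j}$ then bounds the rank at $u$ by $\operatorname{rank}X_{(u)}$. ∎

**Proposition 1.** *For every $L$-smooth $f$ and every $\mathcal X\in\mathcal M$, some point $\mathcal X^+$ on a line through $\mathcal X$ contained in $\mathcal M$ satisfies (1.1) with $\kappa=m$. In particular, $\kappa(\mathcal M)\le m$.*

*Proof.* We may assume $\chi_f(\mathcal X)>0$. Decompose a unit tangent vector that attains $\chi_f(\mathcal X)$. For its nonzero components, put $a_j=\langle-\nabla f(\mathcal X),\mathcal V_j\rangle/\|\mathcal V_j\|$. Then
$$\chi_f(\mathcal X)=\sum_j a_j\|\mathcal V_j\|\le\Big(\sum_j a_j^2\Big)^{1/2},$$
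so $a_j^2\ge\chi_f(\mathcal X)^2/m$ for some $j$. The step $a_j\mathcal V_j/(L\|\mathcal V_j\|)$ decreases $f$ by at least $a_j^2/(2L)$. ∎

### 2.3 A test for lower bounds

Let $\|\mathcal A\|_{\mathcal M}:=\max\{\langle\mathcal A,\mathcal Y\rangle:\mathcal Y\in\mathcal M,\ \|\mathcal Y\|=1\}$. This is the norm of a best approximation of $\mathcal A$ in $\mathcal M$.

**Lemma 2.** *If $\mathcal X\in\mathcal M$, $\mathcal V\in\mathrm T_{\mathcal X}\mathcal M$ and $\langle\mathcal A,\mathcal V\rangle>0$, then*
$$\kappa(\mathcal M)\ge\frac{\langle\mathcal A,\mathcal V\rangle^2}{\|\mathcal V\|^2\,\|\mathcal A\|_{\mathcal M}^2}.$$

*Proof.* The function $f=\frac12\|\cdot-\mathcal A\|^2$ is $1$-smooth, and $f(0)-\inf_{\mathcal M}f=\frac12\|\mathcal A\|^2_{\mathcal M}$. Since $\mathcal M$ is a cone, $\mathcal V$ is tangent at $s\mathcal X$ for every $s>0$. Therefore $\chi_f(s\mathcal X)\ge\langle\mathcal A-s\mathcal X,\mathcal V\rangle/\|\mathcal V\|$. Apply (1.2) at $s\mathcal X$ and let $s\to0$. ∎

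**Example 1.** The tensors of rank at most one, with all $n_k\ge2$, have $\kappa=d$. They form a tensor train variety, so $\kappa\le d$. Conversely, let
$$\mathcal A=\operatorname{Im}\,(e_1+\mathrm ie_2)^{\otimes d},\qquad\mathcal V=\tfrac{\mathrm d}{\mathrm ds}(e_1+se_2)^{\otimes d}\big|_{s=0}.$$
Pairing $\mathcal A$ with a unit rank-one tensor gives the imaginary part of a product of complex numbers of modulus at most one. Thus $\|\mathcal A\|_{\mathcal M}\le1$, whereas $\langle\mathcal A,\mathcal V\rangle=\|\mathcal V\|^2=d$.

This tensor is a known extremal example for best rank-one approximation [LNSU18, AKU20]. It does not reach $d+1$, because a scalar core can be absorbed into a factor.

## 3 The descent constant of Tucker tensor varieties

To gain the last unit, we complexify the core as well as the factors. A random core prevents any choice of factor subspaces from capturing much more than the energy of one tangent component. The net argument is the usual one for Gaussian tensors; see, e.g., [LCC24].

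**Theorem 1.** *Let $d\ge3$, $r\ge3$, $\mathbf r=(r,\dots,r)$ and $n_k\ge2r$ for all $k$. With $\delta:=3dr\sqrt{\ln r}\,(2/r)^{d/2}$, it holds that*
$$(1-3\delta)(d+1)\le\kappa(\mathcal M_{\le\mathbf r})\le d+1.$$
*In particular, $d+1-\kappa(\mathcal M_{\le\mathbf r})\to0$ as $r\to\infty$ with $d$ fixed, and also as $d\to\infty$ with $r$ fixed.*

*Proof.* The upper bound is Proposition 1. Write $\mathcal M=\mathcal M_{\le\mathbf r}$. Padding a tensor with zeros does not change $\|\cdot\|_{\mathcal M}$, so we may take $n_k=2r$.

*Step 1: the construction.* Put $N=r^d$, and split $I_{2r}=[U\ \ U']$ into two blocks of $r$ columns. Let $\mathcal G,\mathcal H\in\mathbb R^{r\times\cdots\times r}$ have independent centered Gaussian entries of variance $1/N$. Define
$$\mathcal A=\operatorname{Im}\big[(\mathcal G+\mathrm i\mathcal H)\times_{k=1}^d(U+\mathrm iU')\big].\tag{3.1}$$
The curve $(\mathcal G+s\mathcal H)\times_{k=1}^d(U+sU')$ lies in $\mathcal M$. Its velocity at $s=0$ is the tangent vector
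$$\mathcal V=\mathcal H\times_{k=1}^dU+\sum_{k=1}^d\mathcal G\times_kU'\times_{j\ne k}U.$$
This tensor consists of $d+1$ of the $2^d$ blocks of $\mathcal A$. Hence
$$\langle\mathcal A,\mathcal V\rangle=\|\mathcal V\|^2=\|\mathcal H\|^2+d\|\mathcal G\|^2.$$
This random variable has mean $d+1$ and variance at most $2(d+1)^2/N$. By Chebyshev's inequality, with probability at least $1/2$,
$$\|\mathcal V\|^2\ge(d+1)(1-2N^{-1/2}).\tag{3.2}$$

*Step 2: fixed factor subspaces.* We have
$$\|\mathcal A\|_{\mathcal M}=\max_{Q_k\in\mathrm{St}(r,2r)}\|\mathcal A\times_{k=1}^dQ_k^{\mathsf T}\|.$$
Fix the $Q_k$, and put $B_k=Q_k^{\mathsf T}(U+\mathrm iU')$ and $K=\bigotimes_kB_k$. Then $\|B_k\|^2=r$ and $\|B_k\|_2\le\sqrt2$. Thus $\|K\|^2=N$ and $\|K\|_2\le2^{d/2}$.

If $g,h$ are the vectorizations of $\mathcal G,\mathcal H$, then $\mathcal A\times_{k=1}^dQ_k^{\mathsf T}$ has vectorization
$$\operatorname{Im}\big(K(g+\mathrm ih)\big)=(\operatorname{Im}K)g+(\operatorname{Re}K)h.$$
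Its squared norm has mean $\|K\|^2/N=1$, for every choice of the $Q_k$. Its norm is a $(2/r)^{d/2}$-Lipschitz function of the standard Gaussian vector $\sqrt N(g,h)$. By (F1),
$$\mathbb P\big(\|\mathcal A\times_{k=1}^dQ_k^{\mathsf T}\|>1+\delta\big)\le\exp\big(-\tfrac92d^2r^2\ln r\big).$$

*Step 3: all factor subspaces.* Take a $1/(dN)$-net of $\mathrm{St}(r,2r)$ in the spectral norm. By (F3) and $3d\le N$, the number of $d$-tuples from the net is at most
$$(3dN)^{2dr^2}\le\exp(4d^2r^2\ln r).$$
So the bound $1+\delta$ holds for all these tuples, except with probability at most $\exp(-\frac12d^2r^2\ln r)<\frac12$.

For arbitrary $2r\times r$ matrices $Q_k$, polar decomposition gives $\|\mathcal A\times_{k=1}^dQ_k^{\mathsf T}\|\le\|\mathcal A\|_{\mathcal M}\prod_k\|Q_k\|_2$. Replacing the maximizing factors by net points one at a time therefore yields
$$\|\mathcal A\|_{\mathcal M}\le1+\delta+\|\mathcal A\|_{\mathcal M}/N.\tag{3.3}$$

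Some realization satisfies both (3.2) and (3.3). Lemma 2 gives
$$\frac{\kappa(\mathcal M)}{d+1}\ge\frac{(1-2N^{-1/2})(1-N^{-1})^2}{(1+\delta)^2}\ge1-4N^{-1/2}-2\delta\ge1-3\delta.\qquad∎$$

**Corollary 1.** *Fix $d\ge3$, and let $c,\omega>0$ be independent of the sizes and ranks.*

1. *Suppose that a rule with values in $\mathcal M_{\le\mathbf r}$ achieves $f(\mathcal X)-f(\mathcal X^+)\ge c\,\chi_f(\mathcal X)^2/L$ for all $L$-smooth $f$ and all $\mathcal X$. Then $c\le1/(2(d+1))$.*
2. *Suppose that, whenever $\chi_f(\mathcal X)>0$, there is a $\mathcal V\ne0$ with $\mathcal X+s\mathcal V\in\mathcal M_{\le\mathbf r}$ for small $s>0$ and $\langle-\nabla f(\mathcal X),\mathcal V\rangle\ge\omega\,\chi_f(\mathcal X)\|\mathcal V\|$. Then $\omega\le1/\sqrt{d+1}$.*

*Both bounds are attained.*

*Proof.* The first claim follows from (1.2) and Theorem 1. For the second, an algebraic set that contains a segment contains the whole line. A step along this line decreases $f$ by at least $\omega^2\chi_f(\mathcal X)^2/(2L)$, so the first claim applies. The step in Proposition 1 attains both bounds. ∎

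The iteration bounds in [GPY23, Theorems 2 and 4] use a decrease of $s_{\min}a\,\omega^2\chi_f^2$, where $s_{\min}$ is a lower bound on the stepsizes and $a$ is the Armijo parameter. By Corollary 1, no change of retraction can guarantee a rank-uniform coefficient larger than $1/(2L(d+1))$.

**Remark 1.** The obstruction is not confined to points near the origin. Fix $d\ge3$ and $\theta\in(0,\pi/2)$. With $\mathcal A$ as in (3.1), let $f=\frac12\|\cdot-\mathcal A\|^2$ and
$$\mathcal G_\theta=\cos\theta\,\mathcal H+\sin\theta\,\mathcal G,\qquad\mathcal X_\theta=\cos\theta\;\mathcal G_\theta\times_{k=1}^dU.$$
A tangent vector at $\mathcal X_\theta$ is
$$\mathcal V_\theta=(\sin\theta\,\mathcal H-\cos\theta\,\mathcal G)\times_{k=1}^dU+\sum_k\mathcal G_\theta\times_kU'\times_{j\ne k}U.$$
As $r\to\infty$, the quantities $\|\mathcal G\|$, $\|\mathcal H\|$ and $\|\mathcal A\|_{\mathcal M}$ tend to $1$ in probability, and $\langle\mathcal G,\mathcal H\rangle\to0$. Consequently,
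$$\frac{\langle\mathcal A-\mathcal X_\theta,\mathcal V_\theta\rangle^2}{\|\mathcal V_\theta\|^2}\to(d+1)\sin^2\theta,\qquad2\big(f(\mathcal X_\theta)-\inf_{\mathcal M}f\big)\to\sin^2\theta.$$
By (F2), the condition numbers of the unfoldings of $\mathcal G_\theta$ tend to $1$. Thus $d+1$ is also approached at well-conditioned points that have already achieved any prescribed fraction $\cos^2\theta\in(0,1)$ of the optimal decrease from the origin.

**Connection to matrix varieties.** The proof compares $r^d$ random core entries with about $dr^2$ parameters of the factor subspaces. This comparison fails for $d=2$. In that case the core can be absorbed into a factor, and $\kappa\le2$.

## 4 The descent constant of tree formats

The construction (3.1) extends to trees by complexifying every core. The subspaces of a competing tensor are now nested, so we control them from the leaves to the root.

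**Theorem 2.** *Fix a tree format with $m$ nodes, as defined in section 2.1. Let $\mathcal M^{(r)}$ be its variety with all ranks equal to $r$ and all mode sizes equal to $r^2$. Then $\kappa(\mathcal M^{(r)})\to m$ as $r\to\infty$. Hence the supremum of $\kappa$ over sizes and ranks is exactly $m$.*

*Proof.* By Proposition 1, only the lower bound is needed. Implied constants below depend only on the tree, and limits are in probability as $r\to\infty$.

*Step 1: the construction.* Put $n_v=r^2$ if $v$ carries a mode, and $n_v=1$ otherwise. If $v$ has $c_v$ children, its core $C_v$ is an $N_v\times p_v$ matrix with $N_v=n_vr^{c_v}$. Here $p_v=1$ at the root and $p_v=r$ elsewhere. The degree condition gives
$$N_vp_v\ge r^3,\qquad p_v/N_v\le1/r.\tag{4.1}$$
Define recursively
$$Z_v=\Big(I_{n_v}\otimes\bigotimes_uZ_u\Big)C_v,$$
where $u$ runs over the children of $v$. The contraction $\Phi(C)$ is the tensor with vectorization $Z_{\rm root}$. It is multilinear in the cores, and it lies in $\mathcal M^{(r)}$ when they are real.

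Let $G_v,H_v$ have independent centered Gaussian entries of variance $1/N_v$. Put
$$C_v=G_v+\mathrm iH_v,\qquad\mathcal A=\operatorname{Im}\Phi(C),\qquad\mathcal V=\tfrac{\mathrm d}{\mathrm ds}\Phi(G+sH)\big|_{s=0}.$$
For a complex matrix $W$, write $\widehat W=[\operatorname{Re}W\ \ \operatorname{Im}W]$. By (F2) and (4.1), $\|\widehat C_v^{\mathsf T}\widehat C_v-I\|_2\to0$.

For a set $S$ of nodes, let $\Phi_S$ and $Z_{v,S}$ be obtained by using the cores $H$ on $S$ and $G$ elsewhere. By induction from the leaves, $Z_{v,S}^{\mathsf T}Z_{v,S'}$ is within $o(1)$ of $I$ in spectral norm if $S$ and $S'$ agree on the subtree at $v$. Otherwise it is within $o(1)$ of $0$. So the $2^m$ tensors $\Phi_S$ are asymptotically orthonormal. Since
$$\mathcal A=\sum_{|S|\text{ odd}}(-1)^{(|S|-1)/2}\Phi_S,\qquad\mathcal V=\sum_{|S|=1}\Phi_S,$$
both $\langle\mathcal A,\mathcal V\rangle$ and $\|\mathcal V\|^2$ tend to $m$. By Lemma 2, it remains to show that $\|\mathcal A\|_{\mathcal M^{(r)}}\le1+o(1)$.

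*Step 2: one node.* For a complex matrix $W$ with $p$ columns, define its *excess*
$$\operatorname{ex}(W)=p^{-1/2}\min_{\|M\|_2\le1}\|\widehat W-M\|,$$
where $M$ is real. The excess is $p^{-1/2}$-Lipschitz. It does not increase when $W$ is multiplied on the left by a real matrix of spectral norm at most one.

Let $\mathcal B=\{B\in\mathbb C^{r\times r}:\|\widehat B\|_2\le1\}$. Its elements satisfy $\|B\|^2\le r$ and $\|B\|_2\le\sqrt2$. Fix a node $v$, and drop its index from $N_v$, $p_v$ and $C_v$. For a tuple $B=(B_u)$ indexed by the children of $v$, put $K(B)=I_{n_v}\otimes\bigotimes_uB_u$. We claim that
$$\sup_{B_u\in\mathcal B}\operatorname{ex}(K(B)C)\to0.\tag{4.2}$$

First fix $B$, and let $W=K(B)C$ and $\beta=\|K(B)\|^2/N\le1$. The columns of $W$ are independent and centered. The real and imaginary parts of each column have expected squared norm $\beta$ and expected inner product zero. Thus $\mathbb E\,\widehat W^{\mathsf T}\widehat W=\beta I$.

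Each entry of $\widehat W^{\mathsf T}\widehat W$ is a quadratic form of spectral norm $O(1)$ in at most $4N$ independent Gaussians of variance $1/N$. Its variance is therefore $O(1/N)$. Since $\max(\sigma-1,0)\le|\sigma^2-\beta|$ for $\sigma\ge0$, we get
$$\mathbb E\operatorname{ex}(W)^2\le p^{-1}\,\mathbb E\|\widehat W^{\mathsf T}\widehat W-\beta I\|^2=O(p/N)=O(1/r).$$
As a function of the underlying standard Gaussians, $\operatorname{ex}(W)$ is $O((Np)^{-1/2})$-Lipschitz. For fixed $\eta\in(0,1)$ and large $r$, (F1) and (4.1) give
$$\mathbb P(\operatorname{ex}(W)>\eta)\le\exp(-\Omega(\eta^2r^3)).$$
By (F3), $\mathcal B$ has an $\eta$-net in the norm $\|\widehat B\|_2$ with at most $(3/\eta)^{2r^2}$ points. With probability tending to one, the excess is thus at most $\eta$ for all tuples from this net.

Next, the unfolding of $C$ along the edge to a child has size $r\times(Np/r)$. By (F2), its spectral norm is $O(\sqrt{p/r})$ with probability tending to one. On this event, changing one factor at a time gives
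$$p^{-1/2}\|(K(B)-K(B'))C\|=O\big(r^{-1/2}\max_u\|B_u-B_u'\|\big)\tag{4.3}$$
for all tuples whose entries have spectral norm $O(1)$. Every element of $\mathcal B$ is within $\eta\sqrt r$ of the net in Frobenius norm. So the supremum in (4.2) is $O(\eta)$ with probability tending to one. As $\eta$ is arbitrary, (4.2) follows.

*Step 3: induction over the tree.* Let $\mathcal Y\in\mathcal M^{(r)}$ have norm one. For non-root $v$, let $Y_v$ be an orthonormal basis of $\operatorname{span}Y_{(v)}$, padded with zeros to $r$ columns. Let $Y_{\rm root}$ be the vectorization of $\mathcal Y$. The column spaces are nested, so
$$Y_v=\Big(I_{n_v}\otimes\bigotimes_uY_u\Big)Q_v$$
for real matrices $Q_v$ with $\|Q_v\|_2\le1$.

The overlaps $B_v=Y_v^{\mathsf T}Z_v$ satisfy $\|B_v\|_2\le\|Z_v\|_2=O(1)$ and
$$B_v=Q_v^{\mathsf T}\Big(I_{n_v}\otimes\bigotimes_uB_u\Big)C_v.$$
Suppose that $\operatorname{ex}(B_u)=o(1)$ for all children $u$, uniformly in $\mathcal Y$. Then each $B_u$ is within $o(\sqrt r)$ of $\mathcal B$. By (4.2) and (4.3), $\operatorname{ex}(B_v)=o(1)$ uniformly as well.

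Induction from the leaves gives this conclusion at the root. There $B_{\rm root}$ is a complex number with imaginary part $\langle\mathcal A,\mathcal Y\rangle$ and excess $\max(|B_{\rm root}|-1,0)$. Hence $\|\mathcal A\|_{\mathcal M^{(r)}}\le1+o(1)$. ∎

## 5 Query complexity

### 5.1 The model and upper bounds

Let $\mathcal M=\mathcal M_{\le\mathbf r}$. An *instance* consists of an $L$-smooth $f$ and a point $\mathcal X^{(0)}\in\mathcal M$ with $f(\mathcal X^{(0)})-\inf_{\mathcal M}f\le\Delta$. Write
$$\mathcal S=\{\mathcal X\in\mathcal M:f(\mathcal X)\le f(\mathcal X^{(0)})\}.$$
A deterministic method queries points $\mathcal X^{(0)},\mathcal X^{(1)},\dots$ of $\mathcal M$, each depending on the previous answers. A query is *successful* if it lies in $\mathcal S$ and satisfies $\chi_f\le\varepsilon$. We consider two classes.

- A *retraction-free method* receives $f$ and the full gradient $\nabla f$. Each new query must be joined by a segment in $\mathcal M$ to an earlier query that lies in $\mathcal S$.
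- A *Riemannian method* may query any point of $\mathcal M$. It receives $f$ and, at points of Tucker rank exactly $\mathbf r$, the Riemannian gradient.

Neither class restricts the computation between queries or requires monotone descent.

Iterating Proposition 1 gives a retraction-free method that succeeds within $\lceil2(d+1)L\Delta/\varepsilon^2\rceil$ steps. At points of rank $\mathbf r$ it needs only the Riemannian gradient. On rank-one tensors with $\mathcal X^{(0)}\neq0$, one can halve any step that would land at zero. This retains three quarters of the guaranteed decrease, and so gives a Riemannian method with $O(dL\Delta/\varepsilon^2)$ steps.

For comparison, consider projected gradient descent with exact projections; see, e.g., [OW25]. Let $\mathcal X^+$ minimize $\langle\nabla f(\mathcal X),\mathcal Y-\mathcal X\rangle+L\|\mathcal Y-\mathcal X\|^2$ over $\mathcal Y\in\mathcal M$. Comparison with $\mathcal Y=\mathcal X$ and first-order optimality give the standard estimates
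$$f(\mathcal X)-f(\mathcal X^+)\ge\tfrac L2\|\mathcal X^+-\mathcal X\|^2,\qquad\chi_f(\mathcal X^+)\le3L\|\mathcal X^+-\mathcal X\|.$$
So $\lceil18L\Delta/\varepsilon^2\rceil$ steps suffice, independently of $d$. This is consistent with Theorem 1, because it controls $\chi_f$ at the new point.

This method uses both full gradients and curved steps. We show that giving up either one forces a dependence on $d$. The requirement that segments start in $\mathcal S$ is necessary, since otherwise every point of $\mathcal M$ is reachable through the origin.

The proofs use the resisting oracle of [NY83] and chain functions in the style of [CDHS20, CDHS21]. It suffices to construct normalized instances. Suppose that $f_0$ is $\ell$-smooth and has gap at most $\Delta_0$, and let $\gamma>0$. Put $\lambda=\ell\varepsilon/(L\gamma)$ and
$$f(\mathcal X)=(L\lambda^2/\ell)\,f_0(\mathcal X/\lambda).$$
Then $f$ is $L$-smooth, and $\chi_{f_0}>\gamma$ corresponds to $\chi_f>\varepsilon$. The gap of $f$ is at most $\Delta$ provided that
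$$\Delta_0\le\frac{\gamma^2}{\ell}\cdot\frac{L\Delta}{\varepsilon^2}.\tag{5.1}$$

### 5.2 Retraction-free methods

We first show that a line through a generic point moves at most one factor subspace. Write $X_{(jk)}$ for the unfolding whose rows are indexed by modes $j$ and $k$.

**Lemma 3.** *Let $\mathbf r=(r,\dots,r)$, and let $\mathcal X\in\mathcal M$ satisfy $\operatorname{rank}X_{(jk)}=r^2$ for all $j\ne k$. If $\mathcal X+s\mathcal V\in\mathcal M$ for $s\in[0,1]$, then $\operatorname{span}V_{(k)}\subseteq\operatorname{span}X_{(k)}$ for all but at most one $k$.*

*Proof.* Put $\mathcal X(s)=\mathcal X+s\mathcal V$ and $\mathcal U_k(s)=\operatorname{span}X(s)_{(k)}$. For small $s$, these spaces have dimension $r$ and vary smoothly.

Suppose that the inclusion fails for two modes $j\neq k$. Choose smooth vectors $a(s)\perp\mathcal U_j(s)$ and $b(s)\perp\mathcal U_k(s)$ with $a(0)^{\mathsf T}V_{(j)}\ne0$ and $b(0)^{\mathsf T}V_{(k)}\ne0$. Differentiating $a(s)^{\mathsf T}X(s)_{(j)}=0$ shows that $a'(0)\not\perp\mathcal U_j(0)$. Likewise, $b'(0)\not\perp\mathcal U_k(0)$. Moreover,
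$$\begin{aligned}(a(0)\otimes b(0))^{\mathsf T}X(s)_{(jk)}&=\big((a(0)-a(s))\otimes(b(0)-b(s))\big)^{\mathsf T}X(s)_{(jk)}\\&=s^2(a'(0)\otimes b'(0))^{\mathsf T}X_{(jk)}+O(s^3).\end{aligned}$$
The coefficient of $s^2$ is nonzero, because $\operatorname{span}X_{(jk)}=\mathcal U_j(0)\otimes\mathcal U_k(0)$. But the left side is affine in $s$, a contradiction. ∎

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$, $r\ge1$, $\mathbf r=(r,\dots,r)$ and $L\Delta/\varepsilon^2\ge1/c$. For some common mode size $n=O(rdL\Delta/\varepsilon^2)$, every deterministic retraction-free method has an instance on which no query with $t\le c\,dL\Delta/\varepsilon^2$ is successful.*

*Proof.* We build a chain in which each link stays hidden until more than half of the factors have moved along the previous link.

*Step 1: the chain.* Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\vartheta'>0$ on $(0,1)$. Fix a smooth convex function $\zeta\ge0$ with bounded second derivative that vanishes exactly on $[0,1]$. Put
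$$\phi(x)=\vartheta((x+2)/4),\qquad\Psi(y)=\vartheta(4y-2).$$
There is an absolute constant $\gamma>0$ with $\phi'(x)-\zeta'(x)\ge4\gamma$ for all $x\le1$.

For $z\in\mathbb R^{d\times J}$, let $x_{ki}=\sqrt d\,z_{ki}$, $y_0=1$ and $y_i=\frac1d\sum_k\vartheta(x_{ki})$. Define
$$F(z)=\sum_{i=1}^J\frac1d\sum_{k=1}^d\big(\zeta(x_{ki})-\Psi(y_{i-1})\phi(x_{ki})\big).$$
This function has three properties.

(a) *$F$ is coercive, $F(0)-\inf F\le J$, and $\|\nabla^2F\|_2$ is bounded by an absolute constant.* The first two statements follow from the choice of $\zeta$ and from $0\le\Psi,\phi\le1$. As functions of $z$, the averages of $\vartheta$ and $\phi$ have gradient and Hessian of norm $O(1)$. The average of $\zeta$ has Hessian of norm $O(1)$. Each column of $z$ occurs in at most two summands, which gives the third statement.

(b) *If $y_i\le1/2$ and the columns $j>i$ of $z$ vanish, then so do those columns of $\nabla F(z)$.* This follows from $\zeta'(0)=\vartheta'(0)=0$ and $\Psi(y_{j-1})=0$ for $j>i$.

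(c) *If $y_J\le1/2$, then $\|\nabla F(z)\|\ge2\gamma$.* Let $i$ be the first index with $y_i<3/4$. Then $\Psi(y_{i-1})=1$, and $x_{ki}<1$ for more than $d/4$ indices $k$. The summand $i+1$, if present, is nonincreasing in $z_{ki}$. Hence $\partial F/\partial z_{ki}\le-4\gamma/\sqrt d$ for these $k$.

*Step 2: the instance.* Put $q=\lfloor d/2\rfloor$ and $n=r(Jq+1)+J$. Choose $\bar{\mathcal X}$ supported on the first $r$ coordinates of each mode, with all two-mode unfoldings of rank $r^2$. A generic core has this property because $d\ge4$. Let $\mathcal X^{(0)}=R\bar{\mathcal X}$, where $R$ will be large.

Let $\xi_k$ be a unit vector in the row space of $\bar X_{(k)}$. Let $v_1,\dots,v_J\in\mathbb R^n$ be orthonormal and orthogonal to the first $r$ coordinate vectors. Denote by $\mathcal E_{ki}$ the tensor with mode-$k$ unfolding $v_i\xi_k^{\mathsf T}$. These tensors are orthonormal, orthogonal to $\mathcal X^{(0)}$, and tangent at $\mathcal X^{(0)}$. With $z_{ki}=\langle\mathcal X,\mathcal E_{ki}\rangle$, set
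$$f_0(\mathcal X)=\tfrac12\big(\|\mathcal X-\mathcal X^{(0)}\|^2-\|z\|^2\big)+F(z).$$
By (a), $f_0$ is $\ell$-smooth for an absolute constant $\ell$, and its gap is at most $J$. Its sublevel set $\mathcal S$ lies in a ball about $\mathcal X^{(0)}$ whose radius is independent of $R$ and of the $v_i$. On this ball, $\|\nabla f_0\|$ has a bound that is also independent of them.

As $R\to\infty$, we have $\mathcal X/R\to\bar{\mathcal X}$ uniformly on $\mathcal S$. For large $R$, all points of $\mathcal S$ therefore satisfy the hypothesis of Lemma 3. They lie on the smooth fixed-rank manifold, and their tangent spaces converge uniformly to $\mathrm T_{\bar{\mathcal X}}\mathcal M$.

Since $\langle\nabla f_0,\mathcal E_{ki}\rangle=\partial F/\partial z_{ki}$, it follows that $\chi_{f_0}\ge\|\nabla F(z)\|-o(1)$ on $\mathcal S$. By (c), we can fix $R$, independently of the $v_i$, so that
$$\mathcal X\in\mathcal S\ \text{ and }\ y_J\le\tfrac12\quad\Longrightarrow\quad\chi_{f_0}(\mathcal X)>\gamma.\tag{5.2}$$

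*Step 3: the oracle.* Choose $v_i$ after query $(i-1)q$ is proposed and before it is answered. Take it orthogonal to the earlier $v_j$ and to the column spaces of all single-mode unfoldings of all queries so far. By Lemma 3, each new query enlarges the sum of these spaces by at most $r$ dimensions, so $n$ is large enough.

Let $(i-1)q\le t\le iq$. By Lemma 3 and induction on $t$, the inequality $v_i^{\mathsf T}X^{(t)}_{(k)}\neq0$ holds for at most $t-(i-1)q\le d/2$ modes $k$. Hence $y_i\le1/2$ at $\mathcal X^{(t)}$. The columns $j>i$ of $z$ vanish there, by the choice of the later vectors.

By (b), the answer at $\mathcal X^{(t)}$ depends only on $v_1,\dots,v_i$. All answers are therefore consistent with the final $f_0$.

Thus $y_J\le1/2$ for all $t\le Jq$, and (5.2) shows that none of these queries succeeds. Take $J=\lfloor\gamma^2L\Delta/(\ell\varepsilon^2)\rfloor$ and rescale by (5.1). ∎

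### 5.3 Riemannian methods

The next construction adds a linear function to the objective. This leaves $L$ unchanged, but creates curvature of order $dL$ along the variety. We combine it with the following published estimate.

**Lemma 4** ([CDHS21, Lemmas 2 and 3], after division by $\mu$). *Let $0<\mu\le1$ and*
$$\Upsilon(x)=120\int_1^x\frac{t^2(t-1)}{1+t^2}\,\mathrm dt.$$
*Then $\Upsilon\ge0$, $\Upsilon(0)\le10$, $\Upsilon'(0)=0$, and $\Upsilon''$ is bounded. The function on $\mathbb R^{J+1}$ given by*
$$\Gamma(w)=\frac{(w_1-1)^2}{2\sqrt\mu}+\frac1{2\mu}\sum_{i=1}^J(w_{i+1}-w_i)^2+\sum_{i=1}^J\Upsilon(w_i)$$
*satisfies $\|\nabla\Gamma(w)\|>\mu^{-1/4}/4$ whenever $w_J=w_{J+1}=0$.*

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $d\ge5$, $\mathbf r=(1,\dots,1)$ and $L\Delta/\varepsilon^2\ge1/c$. For some common mode size $n=O(d^{3/2}L\Delta/\varepsilon^2)$, every deterministic Riemannian method has an instance on which no query with $t\le c\sqrt d\,L\Delta/\varepsilon^2$ is successful.*

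*Proof.* Put $\mu=4/(d-1)$ and $\gamma=\mu^{-1/4}/8$. Let $J\ge\mu^{-1/2}$ be an integer, and put $n=(d+1)J+2$. Choose a matrix $D$ with
$$\|Dw\|^2=\tfrac14\Big(\sqrt\mu\,w_1^2+\sum_{i=1}^J(w_{i+1}-w_i)^2\Big).$$
Then $\|D\|_2\le1$, and $D^{\mathsf T}D$ is tridiagonal. Fix a unit vector $e\in\mathbb R^n$. Let $V=[v_1\ \cdots\ v_{J+1}]$ have orthonormal columns orthogonal to $e$, and put $B=DV^{\mathsf T}$.

*Step 1: the linear function.* Define a linear functional $h$ on tensors by
$$h(u_1\otimes\cdots\otimes u_d)=[M(u_1)\cdots M(u_d)]_{11},\qquad M(u)=\begin{bmatrix}\langle e,u\rangle&-(Bu)^{\mathsf T}\\Bu&\langle e,u\rangle I\end{bmatrix}.$$
Since $\|M(u)\|_2^2=\langle e,u\rangle^2+\|Bu\|^2\le\|u\|^2$, we have $h(\mathcal X)\le\|\mathcal X\|$ on $\mathcal M$.

Expanding the product shows that $h$ is a polynomial in the numbers $\langle e,u_k\rangle$ and $\langle Bu_j,Bu_k\rangle$. For small $\tau_k\perp e$,
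$$h\Big(\bigotimes_k(e+\tau_k)\Big)=1-\sum_{j<k}\langle B\tau_j,B\tau_k\rangle+O(\|\tau\|^4).\tag{5.3}$$
Let $\mathcal X^{(0)}=Re^{\otimes d}$ and $\Lambda(\mathcal X)=R\big(\langle\mathcal X,e^{\otimes d}\rangle-h(\mathcal X)\big)$. On $\mathcal M$,
$$\tfrac12\|\mathcal X-\mathcal X^{(0)}\|^2+\Lambda(\mathcal X)\ge\tfrac12(\|\mathcal X\|-R)^2\ge0.\tag{5.4}$$

*Step 2: the instance.* Define the orthonormal linear functionals
$$w_i(\mathcal X)=d^{-1/2}\sum_{k=1}^d\big\langle\mathcal X,\,e^{\otimes(k-1)}\otimes v_i\otimes e^{\otimes(d-k)}\big\rangle.$$
Since $\Gamma$ is coercive, there is a $\varrho$ with $\Gamma(w)>\Gamma(0)+1$ for $\|w\|\ge\varrho$. Fix a smooth function $\psi_0$ on $[0,\infty)$ with $\psi_0(s)\le s$, which equals $s$ on $[0,1]$ and is constant on $[2,\infty)$. Put $\psi(w)=\varrho^2\psi_0(\|w\|^2/\varrho^2)$ and
$$f_0(\mathcal X)=\|\mathcal X-\mathcal X^{(0)}\|^2+\Lambda(\mathcal X)-\psi(w)+\frac{1-2w_1}{2\sqrt\mu}+\sum_{i=1}^J\Upsilon(w_i).$$
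This function is $\ell$-smooth for an absolute constant $\ell$. By (5.4) and the boundedness of $\psi$, its sublevel set $\mathcal S$ lies in a ball about $\mathcal X^{(0)}$ whose radius is independent of $R$ and $V$.

For large $R$, the points of $\mathcal M$ in this ball have the form
$$\mathcal X=(R+\tau_0)\bigotimes_{k=1}^d\Big(e+\frac{\tau_k}{R+\tau_0}\Big),\qquad\tau_0\in\mathbb R,\quad\tau_k\perp e,$$
with $\tau$ bounded. The differential of this chart tends uniformly to an isometry as $R\to\infty$. In the chart, $w=d^{-1/2}V^{\mathsf T}\sum_{k\ge1}\tau_k$.

Write $\tau_k=d^{-1/2}Vw+\tau_k'$, so that $V^{\mathsf T}\sum_k\tau_k'=0$. By (5.3), $\Lambda$ converges to
$$\sum_{j<k}\langle B\tau_j,B\tau_k\rangle=\frac{d-1}2\|Dw\|^2-\frac12\sum_k\|B\tau_k'\|^2.$$
By the choice of $\mu$, the function $f_0$ therefore converges to
$$\Gamma(w)+\big(\|w\|^2-\psi(w)\big)+\tau_0^2+\sum_k\big(\|\tau_k'\|^2-\tfrac12\|B\tau'_k\|^2\big).$$
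The convergence is in $C^1$ on bounded sets, uniformly in $V$. The limit is at least $\Gamma(w)$. Its gradient in $w$ is $\nabla\Gamma(w)$ when $\|w\|<\varrho$.

Fix $R$ large. Then every point of $\mathcal S$ satisfies $f_0\ge-1$ and $\|w\|<\varrho$. The gap is at most $\Gamma(0)+1\le12J$, and Lemma 4 gives
$$\mathcal X\in\mathcal S\ \text{ and }\ w_J=w_{J+1}=0\quad\Longrightarrow\quad\chi_{f_0}(\mathcal X)>\gamma.\tag{5.5}$$

*Step 3: the oracle.* After query $t\le J-1$ is proposed, choose $v_{t+1}$ orthogonal to $e$, to the earlier $v_i$, and to the factors of all nonzero queries so far. At the end, choose $v_{J+1}$ in the same way.

At $\mathcal X^{(t)}=u_1\otimes\cdots\otimes u_d\neq0$, the vectors $w$ and $V^{\mathsf T}u_k$ vanish beyond coordinate $t$. Since $D^{\mathsf T}D$ is tridiagonal, $B^{\mathsf T}Bu_k$ depends only on $v_1,\dots,v_{t+1}$. The same then holds for the value of $h$ and its partial gradients in the $u_k$, which determine its Riemannian gradient.

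It also holds for the values and gradients of the other terms of $f_0$, because $\psi$ is radial and $\Upsilon'(0)=0$. The value $f_0(0)$ does not depend on $V$. All answers are therefore consistent with the final $f_0$.

By (5.5), no query with $t\le J-1$ succeeds. Take $J=\lfloor\gamma^2L\Delta/(12\ell\varepsilon^2)\rfloor$. Since $\gamma^2=\sqrt{d-1}/128$, this integer is at least $\mu^{-1/2}$ when $c$ is small, and it has order $\sqrt d\,L\Delta/\varepsilon^2$. Rescale by (5.1). ∎

On these instances, all points of $\mathcal S$ have rank exactly one. Theorem 4 thus covers GRAP with any deterministic retraction, provided that its stepsizes are computed from the oracle answers.

## 6 Conclusion and perspectives

The factor $d+1$ in the retraction-free step of [GPY23] is a property of Tucker tensor varieties themselves. For $d\ge3$, no feasible step improves it uniformly in the rank, and the corresponding factor for a tree format is its number of cores. In the model of section 5.1, the order $dL\Delta/\varepsilon^2$ is also optimal among deterministic retraction-free methods for $d\ge4$ and equal ranks.

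Three questions remain open here. We have not determined $\kappa(\mathcal M_{\le\mathbf r})$ for fixed $d\ge3$ and fixed $r\ge2$. The query lower bounds do not cover randomized methods. For Riemannian methods, a gap remains between the orders $\sqrt d$ and $d$.
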